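# Convex proximal bundle methods in brief: a short convergence proof for inexact oracles

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of the general convergence theorem of de Oliveira, Sagastizábal and Lemaréchal for proximal bundle methods, which minimize a finite convex function on $\mathbb R^n$ using an inexact oracle. Under their conditions on the models, stepsizes and descent test, a subsequence of the iterations certifies optimality up to the model and oracle errors. The simplification comes from one observation: during null steps, the stabilized models are squeezed between a constant and a fixed continuous function. Their convexity then replaces all estimates on the oracle's subgradients. Two points of the printed theorem need amending, as we show by examples. A parameter of the descent test must stay away from 1 along descent steps, even for exact oracles. Also, the limit of the optimality measure can be $-\infty$ if the objective is unbounded below.

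**Mathematics Subject Classification** 90C25 · 49M37 · 65K05

## 1 Introduction and aim

Consider the problem

$$\min f(u),\quad u\in\mathbb R^n, \tag{1.1}$$

for a convex function $f:\mathbb R^n\to\mathbb R$ that need not attain its infimum. When called at $u$, an oracle returns a number $f_u$ and a vector $g_u$ such that

$$f_u=f(u)-\eta_u,\qquad f(\cdot)\ge f_u+\langle g_u,\cdot-u\rangle-\eta_u^g,\qquad \eta_u,\ \eta^g_u\le\eta, \tag{1.2}$$

where the constant $\eta$ may be unknown.

Proximal bundle methods for noisy oracles were developed by Hintermüller [5] and Kiwiel [6], among others. De Oliveira, Sagastizábal and Lemaréchal [2] gathered many variants in one algorithmic pattern, whose convergence is their Theorem 6.11. Our aim is a simpler proof of that theorem, including the approximate optimality it asserts through [2, Theorem 4.5].

The hard part is an infinite tail of null steps. With exact function values, Lipschitz continuity of $f$ and of its models settles the matter; see [1], [4] and the discussion after [2, Lemma 6.3]. For noisy values, the analysis in [2], which builds on [6], bounds the oracle's subgradients and tracks how the model values change from one iteration to the next. The complexity analyses [3, 7] assume exact oracles.

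We work only with the *stabilized* models, that is, the objectives of the master programs. A classical inequality bounds them from below, and the assumption on the models bounds them from above. Convex functions with common bounds share a local Lipschitz constant, however erratic the oracle is. This turns the null-step analysis into the few lines of Lemma 3.1.

Most ingredients are known. The lower bound just mentioned is in [1] and [6, Lemma 3.3], and more recently in [7]. The Lipschitz estimate is textbook convex analysis [8, §10]. The optimality measure and the noise attenuation mechanism are those of [6]. Our treatment of descent and noisy steps condenses arguments from [6] and [2, Corollary 5.3, Proposition 6.1]. The contribution is to combine the two bounds so that the remaining machinery can be discarded. The proof uses no result from the bundle literature.

The statement we prove departs from the printed one in two places, where the latter is false.

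- When noise attenuation is unnecessary, [2] allows any $\alpha_k\in[0,1]$ in the descent test. If there are infinitely many descent steps, we require $\limsup\alpha_k<1$ along them. Without this the method can cycle (Example 4.1).
- The limit $\phi$ of the optimality measure is allowed to be $-\infty$. This happens only if $\inf f=-\infty$ (Example 4.2).

Section 2 recalls the algorithmic pattern, its assumptions and the meaning of convergence. Section 3 contains the convergence proof. Section 4 gives an instance and the two examples.

## 2 Ingredients of the algorithm

### 2.1 Aggregate objects and algorithmic pattern

Iteration $k$ starts with a *center* $\hat u_k$, a convex *model* $f^M_k:\mathbb R^n\to\mathbb R$, a *stepsize* $t_k>0$ and a *level* $\ell_k\in\mathbb R$ that stands in for $f(\hat u_k)$. The next iterate $u_{k+1}$ minimizes the stabilized model

$$f^S_k:=f^M_k+q_k,\qquad q_k(u):=\frac{|u-\hat u_k|^2}{2t_k}.$$

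The optimality condition says that $\hat g_k:=(\hat u_k-u_{k+1})/t_k$ belongs to $\partial f^M_k(u_{k+1})$. Hence the *aggregate linearization* satisfies

$$a_k(\cdot):=f^M_k(u_{k+1})+\langle\hat g_k,\cdot-u_{k+1}\rangle\le f^M_k(\cdot). \tag{2.1}$$

The *aggregate gap* and the *optimality measure* are

$$\hat e_k:=\ell_k-a_k(\hat u_k),\qquad \phi_k:=\hat e_k+\langle\hat g_k,\hat u_k\rangle.$$

Given $\alpha_k\in[0,1]$, the *model decrease* and *nominal decrease* are

$$\delta^M_k:=\ell_k-f^M_k(u_{k+1})=\hat e_k+t_k|\hat g_k|^2,\qquad \delta^N_k:=\delta^M_k-\alpha_kt_k|\hat g_k|^2. \tag{2.2}$$

Each variant of the method also specifies a real number $\delta^E_k$, the *effective decrease*, which plays the role of $f(\hat u_k)-f(u_{k+1})$.

**Algorithmic Pattern 2.1** ([2, Pattern 4.2 with (5.5)], without stopping test) Fix $m\in(0,1)$ and $b\in(0,\frac12]$, and call the oracle at $\hat u_1$. For $k=1,2,\dots$, do the following.

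STEP 1. Compute $u_{k+1}$ and choose $\beta_k\in[b,1-b]$. If $\hat e_k<-\beta_kt_k|\hat g_k|^2$, the step is *noisy*: keep the center and the model, and skip Steps 2 and 3.

STEP 2. Call the oracle at $u_{k+1}$.

STEP 3. If $m\delta^N_k\le\delta^E_k$, make a *descent step*: $\hat u_{k+1}=u_{k+1}$. Otherwise make a *null step*: keep the center and choose a model with

$$f^M_{k+1}(\cdot)\ge\max\big\{a_k(\cdot),\ f_{u_{k+1}}+\langle g_{u_{k+1}},\cdot-u_{k+1}\rangle\big\}. \tag{2.3}$$

### 2.2 Assumptions on the parameters and on the descent test

The first three conditions concern the parameters.

- **(P1)** For some $\eta^M\ge0$, $f^M_k\le f+\eta^M$ for all $k$.
- **(P2)** $\ell_k\ge f_{\hat u_k}$ for all $k$.
- **(P3)** For some $t_{\rm low}>0$, $t_{k+1}\ge t_{\rm low}$ for all $k$. After a noisy step, $t_{k+1}\ge t_k+t_{\rm low}$. After a null step, $t_{k+1}\le t_k$, with equality if a noisy step has occurred since the current center was generated.

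The other three concern the descent test.

- **(D1)** $\alpha_k+\beta_k\le1-b$ at all but finitely many descent steps.
- **(D2)** If there are infinitely many descent steps, then $\delta^E_k\to0$ along them.
- **(D3)** If all steps from some index on are null, then $\limsup_k r_k\le0$, where $r_k:=\ell_k-f_{u_{k+1}}-\delta^E_k$.

These six conditions follow, in this order, from (4.11), (3.9), (6.14), (5.3), (6.12) and (6.11) in [2].

*Remark 2.2 (No noise attenuation)* In [2], condition (5.3) is waived when the noise test is passed automatically, meaning that $\hat e_k\ge0$ for all $k$. No step is then noisy, whatever $\beta_k\ge0$ is. Suppose that $\alpha_k\le\bar\alpha$ at all but finitely many descent steps, for some $\bar\alpha\in[0,1)$. Taking $\beta_k=b=(1-\bar\alpha)/2$ gives (D1) without changing the run. So the only runs admitted in [2] and excluded here have infinitely many descent steps, along which $\limsup\alpha_k=1$. Example 4.1 shows that the theorem fails for that class. □

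### 2.3 Measuring optimality

As in [2, (4.9)], convergence means that there is an infinite index set $K^\infty$ with

$$\lim_{k\in K^\infty}\hat g_k=0\quad\text{and}\quad\lim_{k\in K^\infty}\phi_k=\phi\in[-\infty,0]. \tag{2.4}$$

**Proposition 2.3** (Approximate optimality) *Suppose that (1.2), (P1), (P2) and (2.4) hold. Then*

$$\limsup_{k\in K^\infty}\ell_k\le\inf f+\phi+\eta^M\le\inf f+\eta^M, \tag{2.5}$$

*and $\phi$ is finite if $f$ is bounded below. If $\hat u_k\to\bar u$ along an infinite set $K'\subset K^\infty$, then*

$$f(\bar u)\le\inf f+\eta^M+\eta^\infty,\qquad\text{where }\ \eta^\infty:=\liminf_{k\in K'}\eta_{\hat u_k}.$$

*Proof* By (2.1) and (P1), for every $u$,

$$\ell_k-\phi_k+\langle\hat g_k,u\rangle=a_k(u)\le f(u)+\eta^M.$$

Passing to the limit along $K^\infty$ and then taking the infimum over $u$ gives (2.5). Taking $u=0$ and using $\ell_k\ge f_{\hat u_k}\ge\inf f-\eta$ bounds $\phi_k$ from below when $\inf f$ is finite. The last claim follows from $f(\hat u_k)\le\ell_k+\eta_{\hat u_k}$, from (2.5) and from the continuity of $f$. □

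## 3 Convergence analysis

### 3.1 A squeezing lemma for null steps

The lemma below involves no oracle, center or descent test.

**Lemma 3.1** (Squeezed convex functions) *Let $H:\mathbb R^n\to\mathbb R$ be continuous and let $c>0$. For $k\ge k_0$, let $F_k:\mathbb R^n\to\mathbb R$ be convex, let $y_k\in\mathbb R^n$, and set $v_k:=F_k(y_k)$. If*

$$v_k+c|u-y_k|^2\le F_{k+1}(u)\le H(u)\quad\text{for all }u\in\mathbb R^n\text{ and }k\ge k_0, \tag{3.1}$$

*then $F_{k+1}(y_k)-v_k\to0$.*

*Proof* Put $d_k:=|y_{k+1}-y_k|$. Writing (3.1) at $u=y_{k+1}$ and at $u=0$ gives

$$v_k+c\,d_k^2\le v_{k+1}\quad\text{and}\quad v_k+c|y_k|^2\le H(0).$$

Thus $\{v_k\}$ is nondecreasing and convergent, $d_k\to0$, and $\{y_k\}$ is bounded. Let $C$ be a finite upper bound for $H-v_{k_0}$ on the points within distance 1 of some $y_k$.

If $d_k>0$, set $z:=y_k+(y_k-y_{k+1})/d_k$. The points $y_{k+1},y_k,z$ lie on a line in this order, with $|z-y_k|=1$. By convexity and (3.1),

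$$\frac{F_{k+1}(y_k)-F_{k+1}(y_{k+1})}{d_k}\le F_{k+1}(z)-F_{k+1}(y_k)\le H(z)-v_k\le C.$$

Therefore $0\le F_{k+1}(y_k)-v_k\le v_{k+1}-v_k+Cd_k$, which also holds when $d_k=0$. The right side tends to zero. □

### 3.2 The general convergence result

**Theorem 3.2** (Convergence) *Let Algorithmic Pattern 2.1 be applied to (1.1) with an oracle (1.2), and suppose that (P1)–(P3) and (D1)–(D3) hold. Then some infinite set $K^\infty$ satisfies (2.4), and the conclusions of Proposition 2.3 hold for it.*

*Proof* It suffices to find an infinite set $K$ with $\lim_K\hat g_k=0$ and $\liminf_K\phi_k\le0$, and to extract $K^\infty$ from it. At a step that is not noisy, (2.2) gives

$$\delta^M_k\ge(1-\beta_k)t_k|\hat g_k|^2\ge b\,t_k|\hat g_k|^2. \tag{3.2}$$

*Case 1: infinitely many descent steps.* Let $K$ index them. For large $k\in K$, the descent test, (2.2) and (D1) give

$$\delta^E_k/m\ge\delta^N_k\ge(1-\alpha_k-\beta_k)t_k|\hat g_k|^2\ge b\,t_k|\hat g_k|^2.$$

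By (D2), both $\delta^N_k$ and $t_k|\hat g_k|^2$ tend to zero along $K$. Hence so do $\delta^M_k$ and, by (P3), $\hat g_k$. For $k\in K$ we also have

$$|\hat u_{k+1}|^2=|\hat u_k|^2-2t_k\langle\hat g_k,\hat u_k\rangle+t_k^2|\hat g_k|^2\le|\hat u_k|^2-2t_k(\phi_k-\delta^M_k).$$

If $\liminf_K\phi_k$ were positive, every late descent step would reduce $|\hat u_k|^2$ by at least a fixed positive amount. This is impossible, since the other steps leave the center unchanged.

Outside Case 1, the center is eventually a fixed point $\hat u$, and $\phi_k=\hat e_k+\langle\hat g_k,\hat u\rangle$. It then suffices to find $K$ with $\lim_K\hat g_k=0$ and $\limsup_K\hat e_k\le0$.

*Case 2: finitely many descent steps and infinitely many noisy steps.* Let $K$ index the noisy steps made after the final center was generated. By (P3), from the first of these on the stepsize never decreases, and it gains at least $t_{\rm low}$ at each of them. So $t_k\to\infty$. For $k\in K$, the noise test, (2.1), (P1) and (P2) give

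$$0\le b\,t_k|\hat g_k|^2<-\hat e_k=a_k(\hat u)-\ell_k\le f(\hat u)+\eta^M-f_{\hat u}.$$

Hence $\hat e_k<0$ and $\hat g_k\to0$ along $K$.

*Case 3: all steps $k\ge k_0$ are null*, for some $k_0\ge2$. Let $K=\{k\ge k_0\}$ and $v_k:=f^S_k(u_{k+1})$. By (P3), $t_{\rm low}\le t_{k+1}\le t_k$ on $K$, so $q_{k+1}\ge q_k$. The quadratic function $a_k+q_k$ has value $v_k$ and gradient zero at $u_{k+1}$. Together with (2.3) and (P1), this gives

$$v_k+\frac{|u-u_{k+1}|^2}{2t_k}=a_k(u)+q_k(u)\le f^S_{k+1}(u)\le f(u)+\eta^M+\frac{|u-\hat u|^2}{2t_{\rm low}}.$$

This implies (3.1) with $F_k=f^S_k$, $y_k=u_{k+1}$ and $c=1/(2t_{k_0})$. By Lemma 3.1, $\varepsilon_k:=f^S_{k+1}(u_{k+1})-v_k\to0$.

On the other hand, (2.3) gives $f^M_{k+1}(u_{k+1})\ge f_{u_{k+1}}$, and a null step has $\delta^E_k<m\delta^N_k\le m\delta^M_k$. Using $q_{k+1}\ge q_k$ again,

$$\varepsilon_k\ge f_{u_{k+1}}-f^M_k(u_{k+1})=\delta^M_k-\delta^E_k-r_k\ge(1-m)\delta^M_k-r_k.$$

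By (D3), $\limsup_K\delta^M_k\le0$. Then $\hat g_k\to0$ by (3.2), and $\limsup_K\hat e_k\le0$ because $\hat e_k\le\delta^M_k$. □

*Remark 3.3 (What is no longer needed)* Lemma 3.1 and Case 3 replace Lemma 6.3, Theorem 6.4 and Proposition 6.7 of [2], together with the outside results on which those rely. The savings are as follows.

- The proof never mentions $g_u$ or $\eta^g_u$. It needs neither local boundedness of approximate subdifferentials nor the accuracy condition [2, (6.8)].
- The model values $f^M_k(u_{k+1})$ and $f^M_{k-1}(u_k)$ are never compared. The cross term [2, (6.7)] therefore disappears, and with it the safeguard $t_{k+1}\ge\sigma t_k$.
- No preliminary bound on the aggregate subgradients is needed.
- Approximate optimality is read from one affine inequality, without conjugate functions.

Case 2 covers at once an endless run of noisy steps and an endless alternation of noisy and null steps. □

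## 4 Instances

### 4.1 Inexact methods with the observed decrease

For methods of the type studied in [6], assumptions (D2) and (D3) are immediate. Take $\ell_k=f_{\hat u_k}$ and $\delta^E_k=f_{\hat u_k}-f_{u_{k+1}}$. Let each model be a finite maximum of oracle linearizations and earlier aggregate linearizations. Assume (P3), (D1) and $\inf f>-\infty$.

By (1.2), (2.1) and induction, (P1) holds with $\eta^M=\eta$. Condition (P2) is trivial, and (D3) holds because $r_k=0$. At late descent steps, $f_{\hat u_k}-f_{\hat u_{k+1}}=\delta^E_k\ge m\delta^N_k\ge0$. The values $f_{\hat u_k}$ are thus eventually nonincreasing, and they are bounded below by $\inf f-\eta$. This gives (D2), so Theorem 3.2 applies.

### 4.2 Why the two amendments are necessary

Both examples have $n=1$, an exact oracle, $\ell_k=f(\hat u_k)$ and $\delta^E_k=f(\hat u_k)-f(u_{k+1})$. The model is the tangent to $f$ at $\hat u_k$, which is admissible because every step will be a descent step. Thus $\eta^M=0$, $r_k=0$ and $\hat e_k=0$, and the noise test is passed automatically.

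*Example 4.1 (Failure when $\alpha_k$ approaches 1)* Let $f(u)=|u|$ and let $\{x_k\}$ be a nonincreasing sequence with limit 1. Start from $\hat u_1=-x_1$ and choose

$$t_k=x_k+x_{k+1}\ge2,\qquad\alpha_k=1-\frac{x_k-x_{k+1}}{t_k}\in[0,1].$$

If $\hat u_k=(-1)^kx_k$, then $\hat g_k=(-1)^k$ and $u_{k+1}=(-1)^{k+1}x_{k+1}$. Moreover,

$$\delta^N_k=(1-\alpha_k)t_k=x_k-x_{k+1}=\delta^E_k\ge0.$$

So every step is a descent step, and $\delta^E_k\to0$. All the hypotheses printed in [2, Theorem 6.11] hold. Yet $|\hat g_k|=1$ and $f(\hat u_k)\ge1>\min f$ for all $k$.

The choice $x_k\equiv1$ gives a two-cycle with $\alpha_k\equiv1$. The choice $x_k=1+1/k$ shows that asking only for $\alpha_k<1$ does not repair the statement. □

*Example 4.2 (The value $\phi=-\infty$)* Let $f(u)=-\sqrt u$ for $u\ge1$ and $f(u)=-(1+u)/2$ for $u\le1$. Take $\hat u_1=1$, $t_k=1$, $\alpha_k=0$ and $m=b=\beta_k=\frac12$. With $s_k:=1/(2\sqrt{\hat u_k})$ we have $u_{k+1}=\hat u_k+s_k\le4\hat u_k$ and

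$$\delta^N_k=s_k^2,\qquad\delta^E_k=\frac{s_k}{\sqrt{u_{k+1}}+\sqrt{\hat u_k}}\in\big[\tfrac23s_k^2,\ s_k^2\big].$$

Every step is therefore a descent step, $\hat u_k\to\infty$ and $\delta^E_k\to0$. All the assumptions hold, and $\phi_k=-\frac12\sqrt{\hat u_k}\to-\infty$. Hence no subsequence of $\{\phi_k\}$ has a finite limit. □

## References

1. Correa, R., Lemaréchal, C.: Convergence of some algorithms for convex minimization. Math. Program. **62**, 261–275 (1993)
2. de Oliveira, W., Sagastizábal, C., Lemaréchal, C.: Convex proximal bundle methods in depth: a unified analysis for inexact oracles. Math. Program. **148**, 241–277 (2014)
3. Díaz, M., Grimmer, B.: Optimal convergence rates for the proximal bundle method. arXiv:2105.07874 (2021)
4. Hare, W., Planiden, C.: Computing proximal points of convex functions with inexact subgradients. arXiv:1611.00724 (2016)
5. Hintermüller, M.: A proximal bundle method based on approximate subgradients. Comput. Optim. Appl. **20**(3), 245–266 (2001)
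6. Kiwiel, K.C.: A proximal bundle method with approximate subgradient linearizations. SIAM J. Optim. **16**(4), 1007–1023 (2006)
7. Liao, F.-Y., Zheng, Y.: Revisiting proximal bundle methods: improved rates under Hölder smoothness. arXiv:2609.15806 (2026)
8. Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton (1970)
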